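# Minimax limits of debiased estimation of hazard ratios under Markov treatment switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayakawa and Asai proposed estimating hazard ratios in a model with no baseline hazard, adjusting for covariates by machine learning. Their convergence analysis requires a nuisance error of order $n^{-\beta}$ with $\beta>9/22$. We determine how far such a requirement can be weakened when the learner is a black box with a known uniform error bound. We assume finite follow-up, time-independent covariates with an atomless law, and a binary treatment that switches as a time-homogeneous Markov chain, with all rates bounded above and below. Let $\epsilon$ and $\gamma$ bound the errors of the fitted untreated hazard and treatment mechanism. The minimax error for the log-hazard ratio is then $k!/\sqrt n$, up to a factor exponential in $k$, where $k$ is the largest integer with $k!\le\sqrt n\,\min(\epsilon,\gamma^2,1)^k$. Thus root-$n$ estimation is possible if and only if the smaller of the two errors decays at some polynomial rate. If the covariate is instead an unobserved confounder with $K$ classes and all subjects start untreated, the minimax error is $\min(1,K!/\sqrt n)$, up to a factor exponential in $K$. With unlimited classes it is $\exp\{-\Theta(\ln n/\ln\ln n)\}$. Finally, an example in which the covariate includes current age shows that the usual $n^{-1/4}$ requirement cannot be weakened for general time-dependent covariates.

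**Keywords:** survival analysis; hazard ratio; debiased machine learning; minimax lower bound; latent variables

## I. Introduction

The causal meaning of a hazard ratio is obscured by selection among the subjects who remain at risk [1, 2]. Hayakawa and Asai [3] responded by removing the baseline hazard of the Cox model and describing the risk set with a learned function $f$ of the covariates. They correct the resulting bias by debiased machine learning (DML) [4]. For their first score, the analysis requires $f$ to be learned in a kernel norm at rate $n^{-\beta}$ with $\beta>63/154=9/22$ (proof of their Proposition 4). The bias of their second score is a product of two nuisance errors, which leads to the familiar rate $n^{-1/4}$. They also allow one binary latent variable, and they identify multiple, continuous and time-dependent latent variables as difficult extensions.

The structure-agnostic framework of Balakrishnan *et al.* [5] asks whether such rate conditions are necessary when only the accuracy of the learners is known. In this framework, first-order debiasing is optimal for a broad class of functionals [6], and DML is optimal for the partially linear model with a binary treatment [7]. Later studies refine the partially linear case by separating approximation error from stochastic error [8, 9].

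In other models, scores that are orthogonal to a higher order tolerate slower learners [7, 10–12]. The closest works are Jin *et al.* [7], who obtain arbitrarily high orders from non-Gaussian treatment noise, and Bonhomme *et al.* [11], who construct scores of any order in conditional likelihood models. Escanciano and Terschuur [13] characterize the variance added by a second-order correction. To our knowledge, these studies give no minimax lower bound that locates the end of root-$n$ estimation when all orders are available.

The present study gives such a bound, with a matching estimator, for the model of Ref. [3] with time-independent covariates and Markov treatment switching. Any polynomial rate for either nuisance function suffices, and nothing slower does. The same argument determines the cost of latent classes. Abbring and van den Berg [14] showed that the timing of treatment can identify its effect despite time-independent unobserved confounding. For our model we obtain the corresponding minimax rates.

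Section II A defines the problem, and section II B states the main bound (Proposition 1). Section II C presents the likelihood identity behind it, and section II D constructs the estimator. Section II E treats latent variables (Proposition 2). Section III examines what happens without Markov switching (Proposition 3) and without time-independent covariates (Proposition 4). Section IV discusses limitations. All proofs are in the Appendices.

## II. Theories and Methods

### A. Hazard model with switching treatment and black-box adjustment

We take the length of follow-up as the unit of time. A number $M\ge3$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change between occurrences. The empirical average is written $\widehat{\mathrm E}$.

**Assumption 1 (hazard model).** *Each subject has a time-independent covariate $X\in\mathbf R^d$ and a right-continuous treatment path $(A_t)_{0\le t\le1}$ in $\{0,1\}$. Given both, the event time $T$ has hazard*
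$$\exp(\theta A_t+f(X))=\rho^{A_t}\lambda(X),\qquad \rho=e^\theta,\quad\lambda=e^f.\tag{1}$$
*For $n$ independent subjects we observe $X$ and the history, which consists of $T\wedge1$, the indicator $I=\mathbf 1\{T\le1\}$, and the treatment path up to $T\wedge1$.*

**Assumption 2 (Markov switching).** *Given $X$, the treatment path is a Markov chain with $P(A_0=1\mid X)=p(X)$. Treatment starts at rate $\alpha(X)$ and stops at rate $\omega(X)$.*

We write $\eta=(\lambda,\alpha,\omega)$.

**Assumption 3 (boundedness).** *We have $|\theta|\le1$, $\eta(x)\in[1/(2M),2M]^3$ and $p(x)\le1-1/(2M)$ for all $x$.*

**Assumption 4 (black-box estimates).** *The law of $X$ is a given atomless law. The analyst has fixed measurable functions $\widehat\eta$ with values in $[1/M,M]^3$ and $\widehat p$ with values in $[0,1-1/M]$. For known $\epsilon,\gamma\in(0,\infty]$,*
$$\|\lambda-\widehat\lambda\|_\infty\le\epsilon,\qquad \|\alpha-\widehat\alpha\|_\infty,\ \|\omega-\widehat\omega\|_\infty,\ \|p-\widehat p\|_\infty\le\gamma .$$

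The minimax error is
$$R_n(\epsilon,\gamma)=\inf_{\overline\theta}\ \sup\ \mathrm E|\overline\theta-\theta|,$$
where the supremum is over all $\theta$ and all measurable $\eta,p$ that satisfy Assumptions 1–4.

**Remark 1-1.** The fixed functions represent fits obtained from a separate sample, as in cross fitting. An infinite error bound means that the fit carries no information.

**Remark 1-2.** The uniform ball of radius $\epsilon$ is the union of the reproducing-kernel Hilbert space balls of radius $\epsilon$ over all kernels bounded by one. To see this, use the kernel $\psi(x)\psi(x')/\epsilon^2$ for a given function $\psi$. The bound on $\lambda$ therefore corresponds to the kernel-norm assumption of Ref. [3] with the kernel treated as part of the black box. Our lower bounds do not apply to an analyst who knows a particular kernel whose space contains $f$.

### B. Minimax error

**Proposition 1.** *Under Assumptions 1–4, let $\delta=\min(\epsilon,\gamma^2,1)$, and let $k\ge0$ be the largest integer with $k!\le\sqrt n\,\delta^k$. Then, for all $n\ge1$,*
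$$C^{-k-1}\,\frac{k!}{\sqrt n}\ \le\ R_n(\epsilon,\gamma)\ \le\ C^{k+1}\,\frac{k!}{\sqrt n}.\tag{2}$$

*Proof.* See Appendices C and D.

Since $k=O(\ln n/\ln\ln n)$, the two sides always agree up to a factor $n^{o(1)}$. They agree up to a constant when $k$ is bounded.

**Corollary 1.** *Under Assumptions 1–4, the following statements hold.*

*(a) $R_n(\epsilon_n,\gamma_n)=O(n^{-1/2})$ if and only if $\min(\epsilon_n,\gamma_n)=O(n^{-\beta})$ for some $\beta>0$.*

*(b) If $\min(\epsilon_n,\gamma_n^2)=(\ln n)^{-s}$ with $s>0$, then $R_n=n^{-s/(2s+2)+o(1)}$.*

*(c) If $\epsilon$ and $\gamma$ are fixed, then $R_n=\exp\{-\Theta(\ln n/\ln\ln n)\}$.*

*Proof.* See Appendix E.

**Remark 2.** The usual DML guarantee is $n^{-1/2}+\epsilon\gamma$. With $\epsilon=1/\ln n$ and no accurate treatment model, that guarantee is of order $1/\ln n$. The minimax error in this case is $n^{-1/4+o(1)}$.

### C. A likelihood identity

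Let $S_a$ be the time at risk in treatment state $a$, and let $N_a$ be the number of observed switches out of that state. Put
$$u=\lambda+\alpha,\qquad v=\rho\lambda+\omega,\qquad z=\alpha\omega.\tag{3}$$
Given $X$ and $A_0$, the density of the history with respect to Lebesgue measure on its transition times is
$$L_{\rho,\eta}=\alpha^{N_0}\omega^{N_1}(\rho^{A_{T\wedge1}}\lambda)^I\,e^{-uS_0-vS_1}.\tag{4}$$
We also use this formula when $\eta$ has negative or complex entries.

**Lemma 1 (change of hazard ratio).** *Let the numbers $\rho,\eta$ obey the bounds of Assumption 3, and let $r\in[1/e,e]$. Let $\alpha_-<0<\alpha_+$ be the roots of*
$$rx^2+(v-ru)x-z=0,\tag{5}$$
*and define $\eta_\pm=(\lambda_\pm,\alpha_\pm,\omega_\pm)=(u-\alpha_\pm,\ \alpha_\pm,\ z/\alpha_\pm)$. On histories with $A_0=a$,*
$$L_{\rho,\eta}=(1-\tau_a)L_{r,\eta_+}+\tau_aL_{r,\eta_-},\qquad \tau_0=\frac{\alpha_+-\alpha}{\alpha_+-\alpha_-},\quad \tau_1=\frac{\omega_+-\omega}{\omega_+-\omega_-}.\tag{6}$$
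*There is a constant $B\ge2M$, depending only on $M$, with $\alpha_+,\omega_+\in[1/B,B]$. Moreover,*
$$|\eta_+-\eta|+|\tau_0|+|\tau_1|\le C|r-\rho|,\qquad \tau_0=(r-\rho)\sigma\ \text{ with }\sigma\in[c,C].\tag{7}$$

*Proof.* See Appendix A.

**Remark 3.** By Eq. (6), a change of hazard ratio is equivalent to adding a signed fraction of fictitious subjects whose switching rates are negative. For the upper bound, we detect these subjects with a polynomial that is small on the real ones. For the lower bound, we imitate them with real subjects by moment matching, in the manner of Refs. [15, 16]. The quantities in Eq. (3) are invariants of diagonal similarity transformations of the generator. Similarity transformations are a standard tool for studying equivalent Markov models [17].

### D. Scores and estimation algorithm

A *factor* is a function of $\eta$ of one of the forms
$$\alpha_0-\alpha,\qquad\lambda-\lambda_0,\qquad(\alpha-\alpha_0)(\omega-\omega_0),$$
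with constants $\lambda_0,\alpha_0,\omega_0\in[0,B]$. When $X$ is observed, these constants may be known functions of $X$.

**Lemma 2 (scores with prescribed means).** *Under Assumptions 1–3, for each $m\ge1$ there are at most $2(m+1)^3$ fixed functions $\psi$ of the history, with $\mathrm E[\psi^2\mid X]^{1/2}\le C^mm!$, that have the following property. For every product $H$ of $m$ factors and every $r\in[1/e,e]$, a linear combination $\phi_r$ of these functions satisfies*
$$\mathrm E[\phi_r\mid X]=w(X)\{(1-\tau_0)H(\eta_+)+\tau_0H(\eta_-)\},\qquad c\le w(X)\le C.\tag{8}$$
*The coefficients of $\phi_r$ are linear combinations of $r^{-m},\dots,r^m$. The numbers in these combinations depend only on $H$, and their absolute values sum to at most $C^m$.*

*Proof.* See Appendix B.

For example, $H=(\alpha-\widehat\alpha)(\omega-\widehat\omega)$ gives the conditional mean
$$w\{(\alpha-\widehat\alpha)(\omega-\widehat\omega)+\widehat\alpha\lambda(r-\rho)\}.$$
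For $\delta\le1/(4M)$, the upper bound in Eq. (2) is attained in two steps. The constants $m_0$ and $d_0$ are chosen in Appendix C.

**Step 1: Preliminary estimation.** Take $H=(B-\alpha)^{m_0}$. Let $\widetilde\rho$ minimize $|\widehat{\mathrm E}\phi_r|$ over $r\in[1/e,e]$.

**Step 2: Debiased estimation.** Put $h=\lambda-\widehat\lambda$ if $\epsilon\le\gamma^2$, and $h=(\alpha-\widehat\alpha)(\omega-\widehat\omega)$ otherwise. Take $H=h^{k+2}$. Let $\overline\rho$ minimize $|\widehat{\mathrm E}\phi_r|$ over $r\in[1/e,e]$ with $|r-\widetilde\rho|\le d_0/2$. Return $\overline\theta=\ln\overline\rho$.

### E. Extension to latent variables

Now suppose that $X$ is unobserved. It may affect the outcome and both switching rates, so it is an unmeasured confounder. Its law and the functions $\eta$ and $p$ are unknown.

**Proposition 2.** *Suppose that Assumptions 1–3 hold, except that only the histories are observed.*

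*(a) Suppose that $X$ takes at most $K\ge1$ values and that all subjects start untreated. For all $n\ge1$, the minimax mean absolute error for $\theta$ lies between*
$$C^{-K}\min\Big(1,\frac{K!}{\sqrt n}\Big)\quad\text{and}\quad C^{K}\min\Big(1,\frac{K!}{\sqrt n}\Big).$$

*(b) Suppose that the law of $X$ is unrestricted. For all sufficiently large $n$, this error lies between $\exp(-C\ln n/\ln\ln n)$ and $\exp(-c\ln n/\ln\ln n)$.*

*Proof.* See Appendix E.

**Remark 4.** Part (a) needs neither separation between classes nor a lower bound on their probabilities. For fixed $K$, the root-$n$ rate therefore holds uniformly through singularities of the kind discussed in Ref. [3]. This differs from estimation of a mixing distribution, for which the worst-case exponent deteriorates with $K$ [18]. Here the exponent stays at $1/2$, while the sample size needed for a small target error grows by the factor $(K!)^2e^{O(K)}$.

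## III. Results for Other Treatment and Covariate Processes

### A. Result 1: Arbitrary treatment paths

When $\lambda$ is learned at a polynomial rate, a simpler score is available, and its bias does not depend on Assumption 2. It uses the time change of structural failure time models [19]. For $m\ge2$, let $G(s)=\{s(1/3-s)\}^{m+2}$ on $[0,1/3]$ and $G=0$ elsewhere. Define
$$U(\vartheta)=S_0+e^\vartheta S_1,\qquad \Phi(\vartheta,\lambda)=(2A_0-1)\,e^{\lambda(X)U(\vartheta)}\,G^{(m)}(U(\vartheta)).$$

**Proposition 3.** *Fix a law satisfying Assumption 1, with $|\theta|<1$ and $\lambda\in[1/(2M),2M]$. Let $\widehat\theta$ be consistent, and let the fixed functions $\widehat\lambda_n$ satisfy $\|\widehat\lambda_n-\lambda\|_\infty=o(n^{-1/(2m)})$. Suppose that $J=\mathrm E[\partial_\vartheta\Phi(\theta,\lambda)]\ne0$. Then the zero $\overline\theta$ of $\widehat{\mathrm E}\Phi(\cdot,\widehat\lambda_n)$ nearest to $\widehat\theta$ satisfies*
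$$\sqrt n(\overline\theta-\theta)\overset d\to\mathrm{Normal}\big(0,\ \mathrm E[\Phi(\theta,\lambda)^2]/J^2\big).$$
*If Assumptions 2 and 3 also hold, then $J<0$ for every $m\ge2$.*

*Proof.* See Appendix F.

**Remark 5.** Eq. (16) shows that $J=0$ when treatment never changes. This score draws all of its information from the dynamics of treatment.

### B. Result 2: A covariate that includes current age

Let $X_t=(V,Y+t)$, where $V$ and the age at entry $Y$ are independent and uniform on $[0,1]$. The rates at time $t$ are now $\eta(X_t)$, and the initial treatment probability is $p(X_0)$. Assumptions 3 and 4 apply to these functions.

**Proposition 4.** *Let $0<\epsilon\le\gamma\le1/2$. In this model there are constant estimates, $\widehat\eta=(1,1,1)$ and $\widehat p\in[1/2,5/8]$, for which the minimax error is at least $c(\epsilon\gamma+n^{-1/2})$.*

*Proof.* See Appendix G.

**Remark 6-1.** With $\epsilon=\gamma=n^{-\beta}$, root-$n$ estimation requires $\beta\ge1/4$. The second score of Ref. [3] has bias of the order in Proposition 4. To see this, let $\mu_a$ be the expected time at risk in state $a$, as a measure on covariates, and let $e^g=d\mu_1/d\mu_0$. At the true $\theta$, that score has mean
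$$\int(e^f-e^{\widehat f})(e^g-e^{\widehat g})(1+e^{-\widehat g})\,d\mu_0 .$$
In our example $g$ is within $C\gamma$ of a known function, so this mean is $O(\epsilon\gamma)$.

**Remark 6-2.** The proof constructs one binary time-dependent confounder with $\theta=0$. Once the confounder is hidden, the data follow Assumptions 1 and 2 exactly, with $\theta\ne0$. Proposition 2 therefore fails for time-dependent latent variables, even with two states. The example differs from those of Knudsen *et al.* [20], whose frailty is time-independent and does not affect treatment.

## IV. Discussion

The accuracy required of a black-box learner in the model of Ref. [3] depends on how the covariates move. With a covariate such as current age, a common error larger in order than $n^{-1/4}$ can rule out root-$n$ estimation. With time-independent covariates and Markov switching, every positive exponent suffices, and each further order of debiasing increases the error at the factorial rate of Eq. (2). Latent classes carry a factorial cost of the same form.

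Several limitations remain. We have not determined the base of the exponential factors in Propositions 1 and 2. The errors in Assumption 4 are uniform, and we make no claim for mean-square errors. We consider one binary treatment and only administrative censoring. The estimator of section II D uses the error bounds and has large constants, so it establishes the rate but is not a practical recommendation. We have not studied the finite-sample behavior of the simpler score in section III A.

## Appendix A: Proof of Lemma 1

The roots of Eq. (5) have product $-z/r<0$, so they are real and have opposite signs. Dividing Eq. (5) by $\alpha_\pm$ gives $r\lambda_\pm+\omega_\pm=v$. Hence $(r,\eta_+)$, $(r,\eta_-)$ and $(\rho,\eta)$ share the same $(u,v,z)$.

Let $j=\min(N_0,N_1)$. For a history with $A_0=0$, Eq. (4) equals $z^je^{-uS_0-vS_1}$ times one of
$$1,\qquad\lambda=u-\alpha,\qquad\alpha,\qquad\alpha\rho\lambda=\alpha v-z,$$
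according to the final state and $I$. For fixed $(u,v,z)$, each of these is an affine function of $\alpha$ that does not otherwise involve the hazard ratio. Since $\alpha=(1-\tau_0)\alpha_++\tau_0\alpha_-$, Eq. (6) follows. For $A_0=1$, the multipliers are $1$, $v-\omega$, $\omega$ and $\omega u-z$, and the same argument applies to $\omega$.

By compactness, $|\alpha_\pm|$ and $|\omega_\pm|$ are bounded above and away from zero. At $x=\alpha$, the left side of Eq. (5) equals $\alpha\lambda(\rho-r)$. It also equals $r(\alpha-\alpha_+)(\alpha-\alpha_-)$. Therefore
$$\alpha_+-\alpha=\frac{\alpha\lambda\,(r-\rho)}{r(\alpha-\alpha_-)},$$
which implies Eq. (7). ∎

## Appendix B: Proof of Lemma 2

**Basic statistics.** Let $b$ be the probability density proportional to $\{(s-1/4)(1/2-s)\}^m$ on $[1/4,1/2]$. The normalizing integral is $4^{-2m-1}(m!)^2/(2m+1)!\ge c^m$. We take derivatives of $b$ inside this interval and set them to zero outside it. For $l\le m$, Cauchy's estimate on unit circles and integration by parts give
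$$|b^{(l)}|\le C^ml!,\qquad\int b^{(l)}(s)e^{-us}ds=u^l\,\widetilde b(u),\qquad \widetilde b(u):=\int b(s)e^{-us}ds\in[e^{-u/2},1].$$

Fix integers $l_0,l_1,j\ge0$ with $l_0+l_1+j\le m$, and fix $\nu\in\{0,1\}$. Consider the event that $A_0=0$ and switch number $2j+2+\nu$ is observed. On this event, let $s$ and $t$ be the untreated and treated times accumulated up to that switch. They are sums of $j+1+\nu$ and $j+1$ completed sojourns, with sub-densities $\alpha e^{-us}$ and $\omega e^{-vt}$ respectively. Given $X$, the pair $(s,t)$ thus has sub-density
$$(1-p)\,\alpha^{j+1+\nu}\omega^{j+1}\,\frac{s^{j+\nu}t^j}{(j+\nu)!\,j!}\,e^{-us-vt},\qquad s+t\le1.$$
Define
$$\psi=\frac{(j+\nu)!\,j!}{s^{j+\nu}t^j}\,b^{(l_0)}(s)\,b^{(l_1)}(t)$$
on this event, and $\psi=0$ otherwise. Its support satisfies $s,t\ge1/4$ and $s+t\le1$. Integration gives
$$\mathrm E[\psi\mid X]=w\,u^{l_0}v^{l_1}z^j\alpha^\nu,\qquad w=(1-p)\,z\,\widetilde b(u)\,\widetilde b(v)\in[c,C],\tag{9}$$
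and
$$\mathrm E[\psi^2\mid X]\le C^m(j+1)!\,j!\,(l_0!\,l_1!)^2\le(C^mm!)^2 .$$

**Reduction of $H$.** Put $y=v-ru$, and let $x$ be either root of Eq. (5). The corresponding point $\eta_\pm$ is $(u-x,\ x,\ y+rx)$. At this point the three kinds of factor equal
$$\alpha_0-x,\qquad u-\lambda_0-x,\qquad z-\alpha_0y+\alpha_0\omega_0-(\omega_0+r\alpha_0)x .$$
Each has the form $h_0+h_1x$, where $h_0$ is affine in $(u,v,z)$ and $h_1$ does not involve $(u,v,z)$. Since $x^2=(z-yx)/r$,
$$(F_0+F_1x)(h_0+h_1x)=(h_0F_0+h_1F_1z/r)+(h_0F_1+h_1F_0-h_1F_1y/r)\,x .$$

By induction, $H(\eta_\pm)=F_0+F_1\alpha_\pm$, where $F_0$ and $F_1$ are polynomials of degree at most $m$ in $(u,v,z)$. Their coefficients are combinations of $r^{-m},\dots,r^m$. Each multiplication increases the sum of absolute numerical coefficients by at most a constant factor, so this sum is at most $C^m$.

By Eq. (9), the corresponding combination $\phi_r$ of the basic statistics has conditional mean $w(F_0+F_1\alpha)$. Substituting $\alpha=(1-\tau_0)\alpha_++\tau_0\alpha_-$ proves Eq. (8). ∎

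## Appendix C: Proof of the upper bound in Proposition 1

For a product $H$ of $m$ factors, let $Z=\sup_{r\in[1/e,e]}|(\widehat{\mathrm E}-\mathrm E)\phi_r|$. By Lemma 2 and Minkowski's inequality, $\phi_r=\sum_{|i|\le m}r^i\phi^{(i)}$ with $\|\phi^{(i)}\|_2\le C^mm!$. Hence
$$\mathrm EZ\le C^mm!/\sqrt n.\tag{10}$$

Suppose that $r$ minimizes $|\widehat{\mathrm E}\phi_r|$ over a compact set containing $\rho$. Then $|\mathrm E\phi_r|\le|\mathrm E\phi_\rho|+2Z$, where the expectation treats $r$ as fixed. By Eq. (7), $\tau_0$ has the sign of $r-\rho$ for every $X$. At the trial value $\rho$, we have $\tau_0=0$ and $\eta_+=\eta$. If $H(\eta_-)>0$ for all $X$, Eq. (8) therefore gives
$$c\,|r-\rho|\,\inf_XH(\eta_-)\le\sup_X|H(\eta_+)|+\sup_X|H(\eta)|+Z.\tag{11}$$

**Step 1.** For $H=(B-\alpha)^m$, we have $H(\eta_-)\ge B^m$. Both $H(\eta_+)$ and $H(\eta)$ lie in $[0,(B-1/B)^m]$. Thus the minimizer $\widetilde\rho$ over $[1/e,e]$ satisfies
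$$|\widetilde\rho-\rho|\le C(1-B^{-2})^m+CZ.\tag{12}$$
This estimator does not use $X$.

**Step 2.** By maximality of $k$,
$$\delta^{k+1}<(k+1)!/\sqrt n.\tag{13}$$
If $\delta>1/(4M)$, this gives $k!/\sqrt n\ge(8M)^{-k-1}$, and the estimator $\overline\theta=0$ proves the upper bound. Assume from now on that $\delta\le1/(4M)$.

For either choice of $h$, Assumption 4 and Eq. (7) give
$$|h(\eta)|\le\delta,\qquad|h(\eta_+)|\le C(\delta+|r-\rho|).$$
Also $h(\eta_-)\ge c$. In the first case,
$$\lambda_--\widehat\lambda=(\lambda-\widehat\lambda)+\alpha-\alpha_-\ge1/(4M).$$
In the second case, $\alpha_-$ and $\omega_-$ are negative, so $h(\eta_-)\ge\widehat\alpha\widehat\omega\ge M^{-2}$.

Put $m=k+2$. Whenever $|\widetilde\rho-\rho|\le d_0/2$, the search set contains $\rho$, and Eq. (11) gives
$$|\overline\rho-\rho|\le C_1^m\big(\delta^m+|\overline\rho-\rho|^m+Z\big).$$
Here $C_1\ge1$ depends only on $M$. Choose $d_0=1/(2C_1^2)$. Since $|\overline\rho-\rho|\le d_0$ and $m\ge2$, we have $C_1^m|\overline\rho-\rho|^{m-1}\le1/2$. It follows that
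$$|\overline\rho-\rho|\le2C_1^m(\delta^m+Z).$$

Choose $m_0$ so that the first term of Eq. (12) is at most $d_0/4$. By Markov's inequality and Eq. (10), $P(|\widetilde\rho-\rho|>d_0/2)\le C/\sqrt n$. Eqs. (10) and (13) now yield
$$\mathrm E|\overline\theta-\theta|\le C^{k+2}(k+2)!/\sqrt n\le C^{k+1}k!/\sqrt n .\qquad∎$$

## Appendix D: Proof of the lower bound in Proposition 1

We use Le Cam's method [21] in the following form. If priors with $\theta=\theta_0$ and $\theta=\theta_1$ give sample laws at total variation distance at most $1/2$, the minimax error is at least $|\theta_1-\theta_0|/4$. Also, if two one-subject laws have $\chi^2$ divergence at most $1/(4n)$, their $n$-fold products are at distance at most $\frac12(e^{1/4}-1)^{1/2}<3/8$.

For $k=0$, fix $(\eta,p)=(\widehat\eta,\widehat p)$ and compare $\theta=0$ with $\theta=c/\sqrt n$. The Kullback–Leibler divergence per subject is at most $M(e^\theta-1-\theta)\le M\theta^2$. Pinsker's inequality then gives the bound $c/\sqrt n$.

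Assume now that $k\ge1$, and put $j=k-1$. Steps 1 and 2 are carried out at a fixed value of $X$.

**Step 1: Extrapolating the likelihood.** Let $\kappa=\sqrt\delta/(4M)$. Let $\mu$ be the uniform law on the box
$$\mathcal B=\{\eta:\ |\lambda-\widehat\lambda|\le\kappa^2,\ |\alpha-\widehat\alpha|\le\kappa,\ |\omega-\widehat\omega|\le\kappa\}.$$
Give a multi-index $i=(i_1,i_2,i_3)$ the weight $|i|=2i_1+i_2+i_3$. Let $\varphi_i$ be the orthonormal product Legendre polynomials for $\mu$, and put
$$\Gamma(\zeta,\eta)=\sum_{|i|\le2j}\varphi_i(\zeta)\varphi_i(\eta).$$
Integration against $\Gamma(\zeta,\eta)\,d\mu(\eta)$ reproduces the value at $\zeta$ of every monomial $(\eta-\widehat\eta)^i$ with $|i|\le2j$.

We consider only $\zeta$ with $|\zeta-\widehat\eta|_\infty\le6M$. The classical Legendre polynomial of degree $l$ is bounded at $x$ by $(2\max(1,|x|))^l$, and by one on $[-1,1]$. Thus $|\varphi_i(\zeta)\varphi_i(\eta)|\le(36M/\kappa)^{|i|}$ for $\eta\in\mathcal B$. There are at most $27^j$ terms, so
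$$|\Gamma(\zeta,\eta)|\le(C/\delta)^j.\tag{14}$$

Fix $A_0=a$, and let $\|\cdot\|$ be the $L^2$ norm under $L_{1,\widehat\eta}$. The likelihood ratio is an entire function of $\eta$, with expansion
$$\ell(\eta)=L_{1,\eta}/L_{1,\widehat\eta}=\sum_i\ell_i\,(\eta-\widehat\eta)^i.$$
On the complex polydisc about $\widehat\eta$ with radii $(s^2,s,s)$,
$$|\ell|\le(1+Ms^2)(1+Ms)^{N_0+N_1}e^{s^2+s}.$$
The count $N_0+N_1$ is stochastically dominated by a Poisson variable of mean $M$. Cauchy's estimate therefore gives $\|\ell_i\|\le e^{Cs^2}s^{-|i|}$ for $s\ge1$. Taking $s=\sqrt{|i|}$, we obtain
$$\|\ell_i\|\le C^{|i|}\,|i|^{-|i|/2}\qquad(|i|\ge1).$$

Define the extrapolation error
$$\mathcal E_\zeta=\ell(\zeta)-\int\Gamma(\zeta,\eta)\ell(\eta)\,d\mu(\eta).$$
Only terms with $|i|>2j$ contribute to it. For these terms, $|(\zeta-\widehat\eta)^i|\le(6M)^{|i|}$. On $\mathcal B$ we have $|(\eta-\widehat\eta)^i|\le\kappa^{|i|}\le\delta^j$, which cancels the power of $\delta$ in Eq. (14). Consequently,
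$$\|\mathcal E_\zeta\|\le\sum_{l>2j}C^l\,l^{-l/2}\le C^{j+1}/j!.\tag{15}$$
The last inequality uses $l^{-l/2}\le(j!)^{-1}q^{-q/2}$ for $l=2j+q$ with $q\ge1$.

**Step 2: Two mixtures.** For a small constant $c_0$, put
$$\Delta=c_0^k\,k!/\sqrt n\le(c_0\delta)^k.$$
For $\xi=(\lambda,\alpha,\omega)\in\mathcal B$, apply Lemma 1 to $(1,\xi)$ with $r=1+\Delta$, and call the positive point $\xi'$. For small $c_0$, we have $|\xi'-\xi|\le C\Delta\le\kappa^2$. Both $\xi$ and $\xi'$ then obey the bounds in Assumptions 3 and 4.

Next apply Lemma 1 to $(1+\Delta,\xi')$ with $r=1$. The two resulting points are $\xi$ and $\xi^\dagger=(\lambda+\alpha+\omega,-\omega,-\alpha)$. Thus
$$L_{1+\Delta,\xi'}=L_{1,\xi}+\tau_a(\xi)\,(L_{1,\xi^\dagger}-L_{1,\xi}),\qquad|\tau_a(\xi)|\le C\Delta.$$
Define
$$W_a(\eta)=1+\int\tau_a(\xi)\{\Gamma(\xi^\dagger,\eta)-\Gamma(\xi,\eta)\}\,d\mu(\xi).$$
Since $\Gamma$ reproduces constants, $\int W_a\,d\mu=1$. By Eq. (14), for small $c_0$,
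$$|W_a-1|\le(Cc_0)^k\delta\le\delta/(8M)\quad\text{on }\mathcal B.$$

We compare two random choices of $(\eta,p)$.

- Under hypothesis 1, $\rho=1+\Delta$, $p=\widehat p$, and $\eta=\xi'$ with $\xi\sim\mu$.
- Under hypothesis 0, $\rho=1$, the point $\eta$ has density $W=(1-\widehat p)W_0+\widehat pW_1$ with respect to $\mu$, and $p=\widehat pW_1(\eta)/W(\eta)$.

Under hypothesis 0,
$$|p-\widehat p|=\widehat p(1-\widehat p)\,|W_1-W_0|/W\le\delta/(8M).$$
Since $\delta\le\gamma$, this $p$ is admissible.

After averaging over $(\eta,p)$, both hypotheses give $P(A_0=1)=\widehat p$. Given $A_0=a$, the densities of the history are
$$q_1=\int L_{1+\Delta,\xi'}\,d\mu(\xi),\qquad q_0=\int L_{1,\eta}W_a(\eta)\,d\mu(\eta).$$
By construction,
$$\frac{q_1-q_0}{L_{1,\widehat\eta}}=\int\tau_a(\xi)(\mathcal E_{\xi^\dagger}-\mathcal E_\xi)\,d\mu(\xi).$$

To bound $q_0$ from below, note that the exponential part of $\ell$ is at least $e^{-2}$ on $\mathcal B$. Its remaining part is a product of nonnegative integer powers of three independent positive variables with $\mu$-mean one. Jensen's inequality gives $q_0/L_{1,\widehat\eta}\ge1/(2e^2)$. Together with Eq. (15), this yields
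$$\int\frac{(q_1-q_0)^2}{q_0}\le\Big(\frac{C^k\Delta}{(k-1)!}\Big)^2=\frac{k^2(Cc_0)^{2k}}n\le\frac1{4n}$$
for small $c_0$. The bound is uniform in $X$ and $a$.

**Step 3: Random nuisance functions.** We turn these mixtures into priors on functions by randomizing over cells, as in Ref. [22]. For each hypothesis $\iota\in\{0,1\}$, the law of $(\eta,p)$ in Step 2 depends measurably on $x$. It can therefore be generated as $F_\iota(x,\Xi)$, where $\Xi$ is uniform on $[0,1]$ and $F_\iota$ is measurable and takes only admissible values.

Partition the covariate space into $4n^2$ cells of equal probability. Draw an independent $\Xi$ for each cell, and set $(\eta,p)(x)=F_\iota(x,\Xi)$ throughout that cell. Every realization satisfies Assumptions 1–4.

With probability at least $7/8$, the $n$ covariates fall in distinct cells. Conditional on such covariates, the histories are independent and have the mixture laws of Step 2. The two sample laws are therefore at total variation distance at most $1/8+3/8$. Le Cam's bound gives $R_n\ge\ln(1+\Delta)/4\ge\Delta/8$. ∎

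## Appendix E: Proofs of Proposition 2 and Corollary 1

**Upper bound in Proposition 2(a).** Use the basic statistics of Lemma 2 with $m=K$. Let $P$ and $P'$ be two $K$-class models, with hazard ratios $\rho$ and $r$ and class parameters $\eta_j$ and $\eta_j'$. Obtain $\eta_{j,\pm}$ from $(\rho,\eta_j)$ and $r$ by Lemma 1, and take
$$H(\eta)=\prod_{j=1}^K(\alpha-\alpha_j')(\omega-\omega_{j,+}).$$
This product vanishes at every $\eta_j'$ and every $\eta_{j,+}$. It is at least $c^K$ at every $\eta_{j,-}$, because both switching rates are negative there.

Eqs. (7) and (8) give $\mathrm E_{P'}\phi_r=0$ and $|\mathrm E_P\phi_r|\ge c^K|r-\rho|$. Hence, for every pair of models,
$$|r-\rho|\le C^K\max_\psi|\mathrm E_P\psi-\mathrm E_{P'}\psi|.$$
Choose $P'$ to minimize $\max_\psi|\widehat{\mathrm E}\psi-\mathrm E_{P'}\psi|$ over the compact parameter set. Its hazard ratio satisfies
$$|r-\rho|\le2C^K\max_\psi|(\widehat{\mathrm E}-\mathrm E_P)\psi|.$$
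By Lemma 2, the mean error is at most $C^KK!/\sqrt n$. The estimator $\overline\theta=0$ supplies the alternative bound of one.

**Lower bound in Proposition 2(a).** We use Gauss quadrature, as in Ref. [18], through the following classical fact [23, Chs. 9–10]. Let $\Lambda$ be a linear functional on polynomials with $\Lambda(1)=1$. Suppose that
$$\Lambda((x-1/2)F^2)>0\quad\text{and}\quad\Lambda((3/2-x)F^2)>0$$
for every nonzero polynomial $F$ of degree below $K$. Then a probability measure with $K$ atoms in $[1/2,3/2]$ agrees with $\Lambda$ up to degree $2K-1$.

Put $\Delta=c_0^K\min(1,K!/\sqrt n)$ for a small constant $c_0$. Let $x_j=1+j/(4K)$ for $1\le j\le K$, and write
$$L(x)=L_{1,(2-x,\,x,\,x)}=x^{N_0+N_1}(2-x)^Ie^{-2(S_0+S_1)}.$$
For $\xi_j=(2-x_j,x_j,x_j)$, define $\xi_j'$ as in Appendix D. Hypothesis 1 has $\rho=1+\Delta$ and equal weights on the $K$ points $\xi_j'$. These points obey Assumption 3 when $c_0$ is small. By Lemma 1, the density under hypothesis 1 is $q_1=\Lambda(L)$, where
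$$\Lambda(F)=\frac1K\sum_{j=1}^K\{(1-\tau^{(j)})F(x_j)+\tau^{(j)}F(-x_j)\},\qquad|\tau^{(j)}|\le C\Delta.$$

For $\deg F<K$, Lagrange interpolation gives
$$|F(-x_j)|\le\frac{(20K)^{K-1}}{(K-1)!}\max_i|F(x_i)|\le(20e)^K\max_i|F(x_i)|.$$
Each expression in the positivity conditions is thus at least $\{1/(8K)-C^K\Delta\}\max_iF(x_i)^2$. This is positive for small $c_0$.

Let $\widetilde\mu$ be the resulting $K$-atom measure. Hypothesis 0 has $\rho=1$ and $\eta=(2-x,x,x)$ with $x\sim\widetilde\mu$. Its density is $q_0=\widetilde\mu(L)$.

Let $\Pi$ be the monic polynomial of degree $2K$ whose roots are the $x_j$ and the atoms of $\widetilde\mu$. For $l\ge2K$, let $F_l$ be the quotient of $x^l$ by $\Pi$. The remainder has degree below $2K$, so
$$\Lambda(x^l)-\widetilde\mu(x^l)=\frac1K\sum_j\tau^{(j)}\,\Pi(-x_j)F_l(-x_j).$$
The value $F_l(x)$ is the complete homogeneous symmetric polynomial of degree $l-2K$ in $x$ and the roots of $\Pi$. Hence $|F_l(-x_j)|\le\binom l{2K}(3/2)^l\le3^l$. Also $|\Pi(-x_j)|\le3^{2K}$. The moment difference is therefore at most $C\Delta\,9^l$.

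Consider histories with $l=N_0+N_1+I$ transitions. If $l<2K$, then $q_1=q_0$. Otherwise $|q_1-q_0|\le C\Delta\,9^l$ and $q_0\ge e^{-2}2^{-l}$. These histories form two simplices, of total volume $2/l!$. Thus
$$\int\frac{(q_1-q_0)^2}{q_0}\le\Delta^2\sum_{l\ge2K}\frac{C^l}{l!}\le\frac{C^K\Delta^2}{(K!)^2}\le\frac1{4n}$$
for small $c_0$. Le Cam's bound gives an error of at least $\Delta/8$.

**Proposition 2(b).** For the upper bound, use Eqs. (10) and (12) with $m=\lceil\ln n/(4\ln\ln n)\rceil$. Then $C^mm!=n^{1/4+o(1)}$, and the error is at most $\exp(-c\ln n/\ln\ln n)$ for large $n$.

For the lower bound, apply Proposition 1 with $\epsilon=\gamma=\infty$, noting that hiding $X$ cannot reduce the minimax error. Eq. (13) gives the lower bound $C^{-k-1}$, and $k=O(\ln n/\ln\ln n)$. ∎

**Corollary 1.** By Eq. (2), $\sqrt nR_n$ is bounded exactly when $k$ is bounded. If $k\le k_0$, then $\delta^{k_0+1}<(k_0+1)!/\sqrt n$, so $\delta$ decays polynomially. Conversely, suppose that $\delta=O(n^{-\beta})$, and fix an integer $j>1/(2\beta)$. Then $\sqrt n\,\delta^j\to0$, so eventually $k<j$. This proves (a).

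In case (b), Stirling's formula gives $k\sim\ln n/\{(2s+2)\ln\ln n\}$. Hence $k!=n^{1/(2s+2)+o(1)}$, and Eq. (2) gives the claim.

In case (c), Eqs. (2) and (13) give $R_n\ge(c\delta)^{k+1}$ with $k=O(\ln n/\ln\ln n)$. Proposition 2(b) supplies the upper bound. ∎

## Appendix F: Proof of Proposition 3

Condition on $X$ and the full treatment path. Since $\int_0^1e^{\theta A_t}dt>1/3$, the variable $U(\theta)$ has density $\lambda e^{-\lambda s}$ on $[0,1/3]$. Integrating by parts $m$ times gives
$$\mathrm E[\Phi(\theta,\widehat\lambda_n)\mid X,A]=(2A_0-1)\,\lambda\,(\lambda-\widehat\lambda_n)^m\int G(s)e^{-(\lambda-\widehat\lambda_n)s}ds.$$
The mean is therefore $o(n^{-1/2})$, and it is zero at $\widehat\lambda_n=\lambda$. The difference $\Phi(\theta,\widehat\lambda_n)-\Phi(\theta,\lambda)$ tends to zero uniformly. By Chebyshev's inequality,
$$\sqrt n\,\widehat{\mathrm E}\Phi(\theta,\widehat\lambda_n)=\sqrt n\,\widehat{\mathrm E}\Phi(\theta,\lambda)+o_p(1).$$

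The derivative $\partial_\vartheta\Phi$ is bounded and Lipschitz in $(\vartheta,\lambda(X))$ on bounded sets. Since $J\ne0$, with probability tending to one the empirical score is strictly monotone on a fixed neighborhood of $\theta$ and has a zero there. This zero is consistent, so with probability tending to one it is the zero nearest to $\widehat\theta$. The mean value theorem and the central limit theorem give the stated limit.

To compute $J$, let $\widetilde A_s$ be the treatment path on the time scale $s=\int_0^te^{\theta A_{t'}}dt'$. Then $\partial_\vartheta U(\theta)=\int_0^{U(\theta)}\widetilde A_s\,ds$. One integration by parts gives
$$J=-\mathrm E\Big[(2A_0-1)\,\lambda\int\{\lambda G^{(m-1)}(s)+G^{(m)}(s)\}\,\widetilde A_s\,ds\Big].\tag{16}$$
For $m\ge2$, the expression in braces integrates to zero.

Under Assumption 2, the chain $\widetilde A$ has rates $\alpha$ and $\omega/\rho$. With $q=\alpha+\omega/\rho$ and $\pi=\alpha/q$,
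$$\mathrm E[\widetilde A_s\mid X,A_0]=\pi+(A_0-\pi)e^{-qs}.$$
Further integration by parts yields
$$J=-\mathrm E\Big[|A_0-\pi|\,\lambda(\lambda+q)\,q^{m-1}\int G(s)e^{-qs}ds\Big]<0.\qquad∎$$

## Appendix G: Proof of Proposition 4

The bound $cn^{-1/2}$ follows from the two-point argument at the start of Appendix D. For the product term, we construct a Markov process whose observed part is again Markov, using the idea of Rogers and Pitman [24].

Put
$$s=\epsilon/6,\qquad r=\gamma/3,\qquad r_a=(2a-1)r,\qquad\overline\xi=s(1-r^2)/2.$$
Let $(\xi_y)_{0\le y\le2}$ be the stationary chain on $\{-1,1\}$ that leaves state $\xi$ at rate $1-\overline\xi\xi$. Its generator satisfies $Q\xi=2\overline\xi-2\xi$, so its mean is $\overline\xi$.

Define $\pi_a(\xi)=(1+r_a\xi)/2$, and define $\widehat p$ by $(2\widehat p-1)r=\overline\xi$. Since $\epsilon\le\gamma$, we have $\widehat p\in[1/2,5/8]$. The stationary law of the chain is $\pi=(1-\widehat p)\pi_0+\widehat p\pi_1$.

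Under hypothesis 0, set $\theta=0$ and
$$\lambda=1+s\xi,\qquad\alpha=\frac{\pi_1(\xi)}{\pi_0(\xi)},\qquad\omega=\frac{\pi_0(\xi)}{\pi_1(\xi)},\qquad p=\frac{\widehat p\,\pi_1(\xi)}{\pi(\xi)},$$
where $\xi$ is evaluated at the current age. These values are admissible, because
$$|\alpha-1|,\ |\omega-1|\le\frac{2r}{1-r}\le\gamma,\qquad|p-\widehat p|\le\frac r{2(1-r)}\le\frac\gamma5 .$$

We now average over the chain for one subject. Given $A_0=a$, the hidden state at entry has law $\pi_a$. Regarding $\pi_a$ as a row vector, we have
$$\pi_aQ-\lambda\pi_a-\pi_{1-a}=-(2+sr_a)\,\pi_a.\tag{17}$$
Indeed, summing either side against $1$ gives $-2-sr_a$, and summing either side against $\xi$ gives $-2r_a-sr^2$.

The left side of Eq. (17) is the forward evolution of $\pi_a$ while neither a switch nor the event occurs. During such a period the vector stays proportional to $\pi_a$ and decays at rate $2+sr_a$. At a switch, multiplication by the switching rate turns $\pi_a$ into $\pi_{1-a}$. At the event, multiplication by $\lambda$ gives total mass $1+sr_a$.

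The averaged density is therefore exactly Eq. (4) with
$$\alpha=\omega=1,\qquad\lambda=1-sr,\qquad\rho=\frac{1+sr}{1-sr},\qquad p=\widehat p.$$
Take this admissible model as hypothesis 1. Its log-hazard ratio is at least $2sr=\epsilon\gamma/9$.

To obtain a prior on functions under hypothesis 0, partition the range of $V$ into $4n^2$ equal intervals and attach an independent chain to each. Every realization defines admissible measurable functions of $(V,\text{age})$. With probability at least $7/8$, no two subjects share an interval. The conditional sample laws under the two hypotheses then coincide. Le Cam's bound gives an error of at least $\epsilon\gamma/36$, which proves the proposition.

It remains to check the claim about $g$ in Remark 6-1. Given the covariate path, the probabilities of being at risk in the two states solve linear forward equations on $[0,1]$. In all models used above for the product term, the coefficients and initial values are within $C\gamma$ of those for $(\theta,\eta,p)=(0,\widehat\eta,\widehat p)$. The solutions are bounded away from zero. Grönwall's inequality, followed by integration over the entry age, shows that $g$ is within $C\gamma$ of its value in that known model. ∎
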